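# Inexact Subproblem Solutions and the Number of Cuts in Quadratic Semi-Infinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how the accuracy of the subproblem solutions affects the number of cuts in a relaxed cutting plane method. The method keeps all cuts, accepts any constraint violated by more than $\delta$, and stops an interior-point solver at a duality gap $\Delta$. We consider convex quadratic semi-infinite programs with $n$ variables and a Slater point, and runs with bounded slacks that start from $O(n)$ constraints. If the approximate solutions are sufficiently well centered, then $O(n/(\Delta\delta^2))$ cuts suffice, up to a logarithmic factor. When $\Delta$ is a fixed positive power of $\delta$ and $n\ge C\ln^2(1/\delta)$, this bound is attained up to a factor $\delta^{o(1)}$. With the other parameters fixed, the tolerable relative error in the complementarity products is of order $1/\sqrt n$: a small multiple gives $O(n)$ cuts, while $11/\sqrt n$ permits exponentially many.

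## 1 Introduction

We are concerned with the convex quadratic semi-infinite program

$$(QSIP)\qquad \min\ F(x)=c^Tx+\tfrac12x^TQx\quad\text{s.t.}\quad \phi(x,t):=f(t)^Tx-g(t)\ge0\ \ \forall t\in T,\qquad x\ge0,$$

in which $T$ is a compact metric space, $f:T\to\mathbb R^n$ and $g:T\to\mathbb R$ are continuous, and $Q$ is symmetric positive semidefinite.

The cutting plane method alternates between solving a subproblem with finitely many constraints and appending a violated constraint. Fang, Lin and Wu [4] combined three relaxations of it:

(a) accepting any $t$ with $\phi(x,t)<-\delta$;

(b) solving each subproblem only to a duality gap $\Delta$;

(c) discarding constraints whose multipliers vanish.

Their experiments use (a) and (b) with an interior-point solver. Such a solver keeps every multiplier positive, so (c) discards nothing. Their termination theorems give no iteration count, and they use (b) to save work within an iteration. We ask what (b) does to the *number* of iterations, and which property of the approximate solutions governs that number.

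For exact solutions, the number of cuts can be exponential in $n$; see [10, Section 3.3] and [13]. Oustry and Cerulli [12] prove an $O(1/k)$ rate when the objective is strongly convex and each cut achieves a fixed fraction of the largest violation. Neither condition is assumed here.

For interior solutions, Goffin, Luo and Ye [5] and Nesterov [9] obtained bounds polynomial in the reciprocal accuracy for methods based on analytic centers. The closest works to ours are those of Luo, Roos and Terlaky [8] and Oskoorouchi et al. [11], which follow the central paths of the subproblems. Their bounds on the number of cuts are exponential in the reciprocal accuracy. The primal-dual column generation method [6] also stops its solver early and is known to terminate finitely. Methods that delete and shift cuts, such as [1, 14], have much better oracle complexity than the scheme studied here. Our subject is the scheme that leaves its cuts as they are.

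In this paper we show that, with a Slater point and bounded slacks, well-centered inexact solutions give a bound of order $n/(\Delta\delta^2)$, up to a logarithm (Section 2). We then construct runs on the central path that nearly attain it, so that a smaller gap really does increase the worst-case number of cuts (Section 3). Finally, we show that the centrality requirement has the correct order in $n$ (Section 4). Section 5 contains concluding remarks.

## 2 Relaxation Scheme and Complexity Bound

Write the constraints of a subproblem as $s_i(x)=a_i^Tx-g_i\ge0$, $i=1,\dots,m$, the first $n$ being $x_i\ge0$. The subproblem and its dual are

$$(QP_m)\qquad \min\ F(x)\quad\text{s.t.}\quad s_i(x)\ge0,\ \ i=1,\dots,m,$$

$$(DQP_m)\qquad \max\ \sum_{i=1}^m g_iy_i-\tfrac12x^TQx\quad\text{s.t.}\quad \sum_{i=1}^m y_ia_i=\nabla F(x),\ \ y\ge0.$$

The duality gap of a feasible pair is $\sum_i y_is_i(x)$. We call a feasible pair **$(\Delta,\eta)$-central** if all $s_i(x)$ and $y_i$ are positive and

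$$\frac1m\sum_{i=1}^m(w_i-1)^2\le\eta^2,\qquad\text{where}\quad w_i=\frac{m\,y_is_i(x)}{\Delta}.\tag{1}$$

Its gap then lies between $(1-\eta)\Delta$ and $(1+\eta)\Delta$. For $\eta=0$ it is the point of the central path with barrier parameter $\Delta/m$.

**Relaxation Scheme**

Step 0: Choose $\delta,\Delta>0$, $\eta\ge0$ and a finite set $T_0\subset T$. Start with the $m=m_0=n+|T_0|$ constraints given by $x\ge0$ and $T_0$.

Step 1: Find a $(\Delta,\eta)$-central pair $(x^m,y^m)$.

Step 2: Find any $t\in T$ with $\phi(x^m,t)<-\delta$. If there is none, stop.

Step 3: Set $s_{m+1}=\phi(\cdot,t)$, increase $m$ by one, and return to Step 1.

We suppose that Step 1 can be carried out, and that the following hold for some $\sigma>0$ and $S\ge\delta$:

(A1) There is a point $\bar x$ such that all $\bar x_j$ and all $\phi(\bar x,t)$, $t\in T$, lie in $[\sigma,S]$.

(A2) In every iteration, $s_i(x^m)\le S$ for $i\le m$.

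For example, if there is a Slater point and the initial feasible region is bounded, then Step 1 is always possible and both assumptions hold for suitable $\sigma,S$.

Let $V_0$ be the optimal value of $(QP_{m_0})$, which is finite by weak duality. Let $L\ge1$ bound the Euclidean norms $\|f(t)\|$, and put

$$R=F(\bar x)-V_0,\qquad B=1+\frac R\Delta+\ln\frac S\sigma,\qquad \kappa=\frac{BS^2}{\delta^2}.$$

The analysis uses a modified barrier, which the scheme never computes. Let $\beta(r)=\frac12-\ln r$ for $0<r\le1$ and $\beta(r)=\frac12(2-r)^2$ for $r\ge1$. This is a $C^2$ function with $\beta\ge0$ and $\beta''\ge1$. On the set where $s_1,\dots,s_m>0$, define

$$\Psi_m(x)=\frac m\Delta\,(F(x)-V_0)+\sum_{i=1}^m\beta\big(s_i(x)/S\big).$$

This function is nonnegative and strongly convex, and it tends to infinity at the boundary. Let $z^m$ be its minimizer. Also put $A_m=\sum_{i\le m}a_ia_i^T\succeq I$ and $\|v\|_m^2=v^TA_mv$.

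**Lemma 2.1** *Under (A1) and (A2), $\|x^m-z^m\|_m\le2S\eta\sqrt m$.*

**Proof:** For each $i$, write $s=s_i(x^m)/S\in(0,1]$, $r=s_i(z^m)/S$, $w=w_i$ and $e=|w-1|$, and set
$$E_i=\big(w/s+\beta'(r)\big)(s-r).$$
Dual feasibility, stationarity of $z^m$ and convexity of $F$ give
$$\sum_iE_i=\frac m\Delta\big(\nabla F(x^m)-\nabla F(z^m)\big)^T(x^m-z^m)\ge0.$$

We distinguish three cases.

- If $r\le s$, put $u=(s-r)/s$. Then $E_i=(w-s/r)u\le(w-1-u)u$.
- If $s<r\le1$, put $u=(r-s)/r$. Then $E_i=(1-wr/s)u\le\big((1-w)(1+u)-u\big)u$.
- If $r>1$, put $u=r-s$. Since $1/s\ge2-s$, we have $E_i=(2-r-w/s)u\le\big((1-w)(2-s)-u\big)u$.

In each case $u\ge|s-r|$ and $E_i\le2eu-u^2\le2e^2-u^2/2$. Summing and using (1) gives $\|x^m-z^m\|_m^2/S^2\le4\eta^2m$. ∎

**Lemma 2.2** *Assume (A1). If $p\ge m_0$ and the scheme reaches $m=2p$, then*
$$\sum_{m=p}^{2p-1}\|z^{m+1}-z^m\|_m^2\le4pBS^2 .$$

**Proof:** We have $\Psi_{m+1}\ge\Psi_m$ on the domain of $\Psi_{m+1}$, and $\nabla^2\Psi_m\succeq A_m/S^2$. Hence
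$$\Psi_{m+1}(z^{m+1})\ge\Psi_m(z^{m+1})\ge\Psi_m(z^m)+\frac{\|z^{m+1}-z^m\|_m^2}{2S^2}.$$
Sum these inequalities, and use $\Psi_p\ge0$ and $\Psi_{2p}(z^{2p})\le\Psi_{2p}(\bar x)\le2pB$. ∎

We now combine the lemmas with a determinant estimate of the kind used in [5, 9].

**Theorem 2.3** *Assume (A1) and (A2). Let $p\ge m_0$ be an integer and $\Lambda=\ln(2pL^2/n)$. If*
$$p\ge128\,n\kappa\Lambda\qquad\text{and}\qquad \eta^2\le\frac{\delta^2}{128\,nS^2\Lambda},\tag{2}$$
*then the scheme stops with $m<2p$. The first inequality holds whenever $p\ge2048\,n\kappa\ln(2\kappa L)$.*

**Proof:** Suppose the scheme reaches $m=2p$. Put $\tau_m=a_{m+1}^TA_m^{-1}a_{m+1}$. Since $A_p\succeq I$ and $\operatorname{tr}A_{2p}\le2pL^2$,
$$\sum_{m=p}^{2p-1}\ln(1+\tau_m)=\ln\frac{\det A_{2p}}{\det A_p}\le n\Lambda .$$
Divide this inequality and that of Lemma 2.2 by their right-hand sides, and add them. One of the $p$ resulting terms is at most $2/p$. For that index $m$,
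$$\ln(1+\tau_m)\le\frac{2n\Lambda}p\le1,\qquad \|z^{m+1}-z^m\|_m^2\le8BS^2 .$$
In particular, $\tau_m\le4n\Lambda/p$.

The new cut holds at $z^{m+1}$ and is violated by more than $\delta$ at $x^m$. Therefore
$$\delta<a_{m+1}^T(z^{m+1}-x^m)\le\sqrt{\tau_m}\,\big(\|z^{m+1}-z^m\|_m+\|z^m-x^m\|_m\big).$$
Lemma 2.1 and (2) now give
$$\delta^2<\frac{8n\Lambda}{p}\big(8BS^2+8S^2\eta^2p\big)\le\frac{\delta^2}2+\frac{\delta^2}2,$$
a contradiction.

For the last assertion, put $u_0=2048\kappa\ln(2\kappa L)$. Then $\ln(2u_0L^2)\le14\ln(2\kappa L)$, and $u/\ln(2uL^2)$ is increasing for $u\ge u_0$. ∎

We add four comments.

(1) For fixed $L,S,\sigma,R$, with $m_0=O(n)$ and $\delta,\Delta\le\frac12$, the number of cuts is
$$O\Big(\frac n{\Delta\delta^2}\ln\frac1{\Delta\delta}\Big).$$
No strict convexity or nondegeneracy is needed.

(2) The proof uses centrality only for $p\le m<2p$. In the usual narrow neighborhood, $\sum_i(w_i-1)^2\le1$, so (1) holds there with $\eta^2=1/p$. The second inequality of (2) then follows from the first.

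(3) The scheme of [4] starts with a loose gap and tightens it. Theorem 2.3 holds for any nonincreasing targets $\Delta_m\ge\Delta$: replace $m/\Delta$ by $m/\Delta_m$ in (1) and in $\Psi_m$. The floor $\Delta$ is an additional requirement, since [4] also tightens the gap whenever the dual value falls.

(4) If $V^*$ is the optimal value of $(QSIP)$, the output satisfies
$$V^*-\delta R/\sigma\le F(x^m)\le V^*+(1+\eta)\Delta.$$
The right inequality is weak duality. The left one follows, much as in [4, Theorem 2.4], from the feasibility of $(\sigma x^m+\delta\bar x)/(\sigma+\delta)$.

## 3 Sharpness of the Bound

We construct a linear module whose cuts are indexed by the nodes of a tree. Each cut advances one coordinate and steers the next block of variables toward a new vertex of a cube. The weights decrease geometrically, in the spirit of Klee and Minty [7]. The difficulty is that all old cuts continue to push on the central path. We make their slacks large and arrange them in pairs whose effects nearly cancel.

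Fix an even integer $\omega\ge2$, a number $K\ge1$, and positive integers $J,d$. Put
$$b=\omega^2,\quad W=8b,\quad G=4d+1,\quad \rho=GW,\quad K_r=\min\{K,\omega^r\}.$$
Assume $2^d\ge b^J$, so that $d\ge2J$.

Take the complete $b$-ary tree with root $o$ and levels $0,\dots,J$. For a node $\gamma$ of level $l$, let $\gamma_0=o,\gamma_1,\dots,\gamma_l=\gamma$ be its path, and let $k(\gamma)\in\{1,\dots,b\}$ be its rank among its siblings. Siblings of ranks $2r-1$ and $2r$ are called *twins*.

Assign to each node a word $(v_{\gamma,0},\dots,v_{\gamma,d})\in\{0,1\}^{d+1}$. Twins receive complementary words, and distinct nodes of one level must differ in one of the last $d$ places. This is possible because $2^d\ge b^J$.

The variables form blocks $x_0,\dots,x_J\in[0,1]^{d+1}$. For $\gamma$ of level $l$, define
$$u_\gamma=|x_{l,0}-v_{\gamma,0}|,\qquad h_\gamma=\sum_{r=1}^d|x_{l,r}-v_{\gamma,r}|,\qquad \lambda_\gamma=\frac{u_\gamma+4h_\gamma}G\in[0,1].$$
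These functions are affine on the cube, and we extend them affinely. Those of twins have opposite gradients. The objective is $\lambda_o$. The cut of a node $\gamma$ of level $l\ge1$ is
$$s_\gamma=Wu_{\gamma_{l-1}}+2W\sum_{i=0}^{l-1}K_{l-1-i}\,h_{\gamma_i}-\lambda_\gamma-4k(\gamma)\ \ge0.\tag{3}$$

For a node $\alpha$ of level $j$, put $V_\alpha=4\sum_{l=1}^j\rho^{-l}k(\alpha_l)$. Summing (3) along its path with weights $\rho^{-l}$ gives the identity
$$\lambda_o-V_\alpha=\sum_{l=1}^j\rho^{-l}s_{\alpha_l}+\frac1G\sum_{i=0}^{j-1}\theta_{ij}\,\rho^{-i}h_{\alpha_i}+\rho^{-j}\lambda_\alpha,\tag{4}$$
where $\theta_{ij}=4-2\sum_{r=0}^{j-1-i}K_r\rho^{-r}\in[1,2]$.

Order the nodes depth first, with parents before children and siblings by rank.

**Lemma 3.1** *Suppose the constraints present are the cube inequalities and the cuts of all nonroot nodes up to and including $\alpha$. Let $z$ minimize $\lambda_o-\mu\sum\ln s$, summed over these constraints, where $\mu>0$ and*
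$$10^5d^6b^3\rho^J\big(1+b^J/K^2\big)\,\mu\le1.\tag{5}$$
*If $\alpha^+$ is the node after $\alpha$, then $s_{\alpha^+}(z)\le-2$.*

**Proof:** Every $s_\gamma$ is at least $1$ at the center of the cube, so $z$ exists. Let $j$ be the level of $\alpha$ and put $X=\lambda_o(z)-V_\alpha$. By (4), $X\ge0$. The main task is to show that $X\le\rho^{-J}$.

*A comparison point.* Define $x^*$ as follows. Its blocks after $j$ equal those of $z$, and its block $j$ is the word of $\alpha$. For $i=j-1,\dots,0$, choose block $i$ so that
$$h_{\alpha_i}=0,\qquad u_{\alpha_i}=\big(\lambda_{\alpha_{i+1}}+4k(\alpha_{i+1})\big)/W\in[0,1].$$
Then $s_{\alpha_l}(x^*)=0$ for $1\le l\le j$, and $\lambda_o(x^*)=V_\alpha$.

Let $i\le j$. By (4), $h_{\alpha_i}(z)\le G\rho^iX$. Now write (4) for the node $\alpha_i$. Its two sums vanish at $x^*$, and their total at $z$ lies in $[0,2X]$ by comparison with (4) for $\alpha$. Subtracting gives $|\lambda_{\alpha_i}(z)-\lambda_{\alpha_i}(x^*)|\le\rho^iX$. Since $u=G\lambda-4h$, it follows that
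$$D_i:=\|z_i-x_i^*\|_1\le6G\rho^iX.\tag{6}$$

*Slacks of the old cuts.* Let $\mathcal O$ be the set of nodes that precede $\alpha$ and are not on its path. Write $s_\gamma^*=s_\gamma(x^*)$. For $\gamma\in\mathcal O$ of level $l$, let $e\le\min\{j,l\}$ be the first level with $\gamma_e\ne\alpha_e$. Then $k(\gamma_e)<k(\alpha_e)$.

If $e=l$, comparison with $s_{\alpha_l}(x^*)=0$ gives $s^*_\gamma\ge3$. If $e<l$, then $h_{\gamma_e}(x^*)\ge1$, so $s_\gamma^*\ge2WK_{l-1-e}-W$. In both cases $s_\gamma^*\ge K_{l-e}$.

At most $b^{l-e+1}$ nodes have a given pair $(e,l)$, and $K_r^{-2}\le b^{-r}+K^{-2}$. Hence
$$H:=\sum_{\gamma\in\mathcal O}(s_\gamma^*)^{-2}\le J^2b+\frac{2b^J}{K^2}\le d^2b\Big(1+\frac{b^J}{K^2}\Big).\tag{7}$$

*Stationarity.* Multiplying the stationarity equation at $z$ by $z-x^*$ gives
$$X=\mu\sum\big(1-s(x^*)/s(z)\big).$$
The cube inequalities and the cuts on the path of $\alpha$ number at most $9d^2$, and each contributes at most $1$ to the sum. For the other cuts we use $1-1/r\le r-1$. Thus
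$$X\le9d^2\mu+\mu\sum_{i=0}^j\sum_{\gamma\in\mathcal O}\frac{\partial_i\gamma}{s_\gamma^*},\tag{8}$$
where $\partial_i\gamma$ is the change in $s_\gamma$ when block $i$ moves from $x_i^*$ to $z_i$.

*Cancellation.* Fix $i\le j$ and put $P_i=2W\omega^{J-i}$. Then $|\partial_i\gamma|\le P_iD_i$, and $\partial_i\gamma=0$ if $\gamma$ has level less than $i$. For $\gamma$ of level $l\ge i$, formula (3) shows that on the cube
$$\Big|\,s_\gamma-2W\sum_{r=0}^{i-1}K_{l-1-r}\,h_{\gamma_r}\Big|\le W+JdP_i\le d^2P_i.\tag{9}$$

If $i=0$ or $\gamma_{i-1}=\alpha_{i-1}$, the sum in (9) vanishes at $x^*$. Then $s_\gamma^*\le d^2P_i$, and so
$$\partial_i\gamma/s_\gamma^*\le d^2P_i^2D_i\,(s_\gamma^*)^{-2}.$$

Otherwise, every descendant of $\gamma_{i-1}$ belongs to $\mathcal O$. Pair $\gamma$ with the node $\gamma'$ obtained by replacing $\gamma_i$ by its twin and keeping all later ranks. We have $\partial_i\gamma'=-\partial_i\gamma$. The sum in (9) is the same for both nodes, so $|s_\gamma^*-s_{\gamma'}^*|\le2d^2P_i$. Consequently
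$$\frac{\partial_i\gamma}{s_\gamma^*}+\frac{\partial_i\gamma'}{s_{\gamma'}^*}\le\frac{2d^2P_i^2D_i}{s_\gamma^*s_{\gamma'}^*}\le d^2P_i^2D_i\big((s_\gamma^*)^{-2}+(s_{\gamma'}^*)^{-2}\big).$$

The inner sum in (8) is therefore at most $d^2P_i^2D_iH$. Using (6), (7), $b\le\rho$, $G\le5d$ and $J+1\le d$, we obtain
$$X\le9d^2\mu+7680\,d^6b^3\rho^J\big(1+b^J/K^2\big)\mu X .$$
By (5), this yields $X\le18d^2\mu\le\rho^{-J}$.

*The next cut.* Let $l$ be the level of $\alpha^+$. This node is either the first child of $\alpha$ or the next sibling of $\alpha_l$. In both cases
$$V_{\alpha^+}-V_\alpha\ge\rho^{-l}\Big(4-\frac{4b}{\rho-1}\Big)\ge3\rho^{-l}.$$
The cuts of its proper ancestors are already present. Hence (4), applied to $\alpha^+$, gives
$$s_{\alpha^+}(z)\le\rho^l\big(\lambda_o(z)-V_{\alpha^+}\big)\le\rho^lX-3\le-2.\qquad∎$$

Condition (5) asks for a small barrier parameter, whereas $\Delta/m$ is small only after many cuts. We therefore run modules of increasing depth one after another.

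**Theorem 3.2** *Fix $q>0$ and let $\Delta=\delta^q$. There is a constant $C=C(q)$ such that the following holds for all sufficiently small $\delta$ and every $n\ge C\ln^2(1/\delta)$. Some instance with $Q=0$ has a run with $\eta=0$ and $m_0=2n$ that satisfies (A1) and (A2) with $L=S=1$, $\sigma=\delta$, $R\le1$, and adds at least*
$$\frac n{\Delta\delta^2}\,\exp\Big(-C\sqrt{\ln(1/\delta)}\,\ln\ln(1/\delta)\Big)$$
*cuts.*

**Proof:** Put $Z=1/(\Delta\delta^2)$ and $\zeta=\ln Z$. Choose
$$d=\lceil\log_2Z\rceil,\quad \omega=2\lceil e^{\sqrt\zeta}\rceil,\quad K=\frac1{24bd^2\delta},\quad \Theta=10^5d^7b^4(40d)^{\sqrt\zeta}.$$
Both $b$ and $\Theta$ are $\exp(O(\sqrt\zeta\ln\zeta))$. Thus $K\ge1$ and $\Theta\Delta\le\frac12$ for small $\delta$.

Let $J_*$ be the largest integer with $b^{J_*}\le K^2/(2\Theta\Delta)$. Then
$$Z\exp\big(-O(\sqrt\zeta\ln\zeta)\big)\le b^{J_*}\le Z\le2^d,\qquad 1\le J_*\le\sqrt\zeta .$$

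One module of each depth $J=1,\dots,J_*$ uses $n_0=O(\zeta^2)$ variables in total. Take $\nu=\lfloor n/n_0\rfloor$ copies of each, on disjoint variables. The objective is the average of their $\nu J_*$ objectives. The initial constraints are $0\le x_j\le1$ for all $n$ variables, and the remaining constraints are $\delta s_\gamma\ge0$. Let $T$ be the convex hull of the coefficient vectors of these cuts and of the upper bounds.

By (3), the number $24bd^2K=1/\delta$ bounds both $s_\gamma$ on the cube and $\|\nabla s_\gamma\|_1$. Taking $\bar x$ to be the center of the cube gives the stated values of $L,S,\sigma,R$.

Process all modules of depth $1$, then all of depth $2$, and so on. While a module of depth $J$ is being processed, $m\ge\nu b^{J-1}$. The barrier problem separates over the modules, and scaling a constraint does not change its minimizer. So the part of $x^m$ belonging to this module is the point $z$ of Lemma 3.1, with
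$$\mu=\nu J_*\Delta/m\le d\,\Delta\,b^{1-J}.$$
Since $\rho\le40db$, the left side of (5) is at most $\Theta\Delta(1+b^J/K^2)\le1$.

Each next cut is therefore violated by at least $2\delta$, and Step 2 may select it. The run adds at least $\nu b^{J_*}\ge nb^{J_*}/(2n_0)$ cuts. ∎

For these parameters, Theorem 2.3 gives $O(nZ\ln Z)$ cuts. The two bounds agree up to a factor $\delta^{-o(1)}$, uniformly in $n$.

## 4 Limits on the Flexibility of the Scheme

Fix $\delta,\Delta,L,S,\sigma,R$ and let $m_0\le2n$. In Theorem 2.3 we may then take $p/n$, and hence $\Lambda$, independent of $n$. So there is $c_0>0$ such that $\eta\le c_0/\sqrt n$ guarantees $O(n)$ cuts. We now show that the order $1/\sqrt n$ cannot be improved.

Let $d$ be a power of $4$. We use two known facts.

- The space $\mathbb R^d$ has $d/2+1$ orthonormal bases such that $|v^Tv'|=d^{-1/2}$ for vectors from different bases [3].
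- If $u$ is uniform on the unit sphere and $v$ is a fixed unit vector, then $\Pr(|v^Tu|>\frac14)\le2e^{-d/32}$ [2, Lemma 2.2].

By a *frame* we mean the $d(d+2)$ vectors $\pm v$ from such a system of bases.

**Lemma 4.1** *Let $\mathcal V$ be a frame, let $u$ be a unit vector with $|v^Tu|\le\frac14$ for all $v\in\mathcal V$, and let $\|r\|\le\frac13$. There are weights with $|w_v-1|\le11/\sqrt{d+2}$ such that*
$$\sum_{v\in\mathcal V}\frac{w_v\,v}{1-2v^Tu}=r .$$

**Proof:** Let $e$ be a unit vector. Then $\sum_{\mathcal V}(v^Te)^2=d+2$.

For each basis, consider the span of its matrices $vv^T-I/d$. These subspaces are mutually orthogonal in the trace inner product. The projection of $ee^T-I/d$ onto one of them has squared norm $\sum(v^Te)^4-1/d$, summed over that basis. Bessel's inequality gives
$$\sum_{\mathcal V}(v^Te)^4\le2\Big(1-\frac1d+\frac{d/2+1}d\Big)=3 .$$
By Hölder's inequality, $\sum_{\mathcal V}|v^Te|\ge(d+2)^{3/2}/\sqrt3$.

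All denominators $1-2v^Tu$ lie in $[\frac12,\frac32]$. The compact convex set
$$\Big\{\sum_{\mathcal V}\frac{\varepsilon_vv}{1-2v^Tu}\ :\ |\varepsilon_v|\le\frac{11}{\sqrt{d+2}}\Big\}$$
thus has support function at least $\frac{22}{3\sqrt3}(d+2)>4.2(d+2)$ on unit vectors. It contains the ball of radius $4.2(d+2)$ about the origin.

On the other hand, $\sum_{\mathcal V}v=0$ implies
$$r_0:=\sum_{\mathcal V}\frac v{1-2v^Tu}=\sum_{\mathcal V}\frac{2(v^Tu)\,v}{1-2v^Tu},$$
so $|e^Tr_0|\le4\sum|v^Te||v^Tu|\le4(d+2)$. Hence $r-r_0$ lies in that ball, and we take $w_v=1+\varepsilon_v$. ∎

Put $n=d+1$ and $\xi=(2x_1-1,\dots,2x_d-1)^T$. Let $T$ be the unit sphere of $\mathbb R^d$, and consider
$$\min\ x_n\quad\text{s.t.}\quad \tfrac12(1-t^T\xi)\ge0\ \ \forall t\in T,\qquad x\ge0.\tag{10}$$
Let $T_0=\{e_1,\dots,e_d\}$. The first $d$ sign constraints coincide with the constraints for $t=-e_j$. As in the classical example for exact solutions [10, Section 3.3], the cuts will remove many separated caps around a ball.

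**Theorem 4.2** *Let $0<\delta<\frac12$ and $0<\Delta\le1$, and let $d$ be a sufficiently large power of $4$. On problem (10) the scheme has a run whose first $\lceil e^{n/65}\rceil$ iterations each add the most violated constraint and satisfy*
$$\max_i|w_i-1|\le11/\sqrt n .$$
*In these iterations, (A1) and (A2) hold with $L=1$, $S=\frac32$ and $\sigma=R=\frac12$.*

**Proof:** Put $N=d(d+2)$ and $M=\lfloor e^{d/64}/N\rfloor$. Let $\mathcal V_1$ be a frame containing all $\pm e_j$, and let $\mathcal V_2,\dots,\mathcal V_M$ be independent uniformly random rotations of it. There are fewer than $(MN)^2/2$ pairs of vectors from different frames. By the union bound, we can fix the frames so that $|v^Tv'|\le\frac14$ for all such pairs.

Add the vectors frame by frame, skipping the $\pm e_j$ and taking $v$ and $-v$ consecutively. When $u$ is the next vector, choose the iterate
$$\xi=2u,\qquad x_n=\Delta/m.$$
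The most violated constraint is $t=u$, with value $-\frac12$. Every present vector other than $-u$ has slack in $[\frac14,\frac34]$, and $-u$ has slack $\frac32$.

The constraint $x_n\ge0$ receives multiplier $1$, hence weight $1$. Dual feasibility in the other coordinates means
$$\sum_{v\text{ present}}\frac{w_v\,v}{1-2v^Tu}=0.\tag{11}$$

If $-u$ is present, give it weight $1$ and put $\theta=\frac13$. Otherwise put $\theta=0$. This accounts for a term $-\theta u$ in (11).

For the present pairs $\pm v$ in the frame of $u$, take $w_{\pm v}=1\mp2v^Tu$. Their terms cancel, and their weights are within $2/\sqrt d$ of $1$.

If $u\in\mathcal V_1$, multiply the weights of $\pm e_j$ by $1\pm\theta u_j/2$. This adds $\theta u$ to the sum. Since $|u_j|=d^{-1/2}$, these weights stay within $3/\sqrt d$ of $1$.

If $u$ lies in a later frame, apply Lemma 4.1 to each completed frame, with $r=\theta u$ for $\mathcal V_1$ and $r=0$ for the others.

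In both cases (11) holds with positive weights within $11/\sqrt n$ of $1$. We obtain $MN-2d\ge e^{n/65}$ cuts for large $d$. Taking every $\bar x_j=\frac12$ gives the stated constants. ∎

A common centrality requirement, used for example in [6], is that all complementarity products lie within a fixed factor of the barrier parameter. For any fixed factor greater than $1$, the pairs above meet this requirement when $n$ is large. That requirement and a prescribed gap therefore do not, by themselves, give a polynomial bound on the number of cuts.

## 5 Concluding Remarks

1. Under (A1) and (A2), stopping at a well-centered point with a positive gap makes the number of cuts polynomial in $n$, $1/\delta$ and $1/\Delta$, however the violated constraints are chosen. In the range of Theorem 3.2, the worst-case count is $n/(\Delta\delta^2)$ up to subpolynomial factors.

2. The lower bounds are worst-case statements. Theorem 3.2 uses unfavorable cuts on instances that depend on $\delta$. Theorem 4.2 uses unfavorable admissible pairs, and we do not claim that any particular solver returns them.

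3. Theorem 2.3 uses only the convexity and differentiability of $F$, so it applies to any such objective with linear semi-infinite constraints. We have not treated infeasible iterates or the deletion of cuts. The dependence of the centrality threshold on $\delta$, and the exact order when the most violated constraint is always chosen, remain undetermined.
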